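# Approximation by Polynomial Templates

Claude

*Autonomous unpublished manuscript*

### Sharp Worst-Case Rates on Hölder Classes

**Abstract.** Template methods for global optimization replace a function by a maximum of polynomials, each lying below it on the whole domain. We determine how many polynomials of degree $d\ge2$ are needed to reach accuracy $\varepsilon$ on a box of $\mathbb R^n$, in the worst case over the unit ball of the Hölder class $C^s$ with $0<s\le d+1$. Up to constants depending on $n,d,s$, this number is $\varepsilon^{-\theta}$ in both the uniform and the $L_1$ norm, where
$$\theta=\frac ns+\frac{(s-e)_+}{s}\min\Big\{\frac ne,\frac1m\Big\},\qquad e=2\lfloor d/2\rfloor,\quad m=2\lfloor d/4\rfloor .$$
Penalized Taylor polynomials attain this rate when $s\le e$ or $nm\le e$. In the other cases, we attain it with templates that are accurate near spheres instead of points. We also find the exact exponent when strictly convex lifting variables are kept for some of the coordinates.

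## 1 Introduction

### 1.1 Lower Bounds Made of Polynomials

The proof of the Kepler conjecture relies on many tight nonlinear inequalities, typically in six variables. Allamigeon, Gaubert, Magron and Werner [1] certify such inequalities by sums of squares (SOS) relaxations. To keep the relaxations small, they replace components of the objective by maxima of polynomial under-approximations, called *templates*. This removes the lifting variables of a component and adds one constraint per template.

Accuracy can be gained by adding templates or by raising their degree [1, Sect. 3.3]. The rate given in [1] concerns quadratic templates. We ask how far it can be improved.

**Example 1.** Let $f$ be a function of six variables with bounded derivatives up to order five. The quadratic maxplus approximation of [1] guarantees an error $O(N^{-1/3})$ with $N$ templates. Constraints of degree four still fit in an SOS relaxation of order two, and quartic Taylor templates give $O(N^{-2/3})$. We shall see that the best worst-case error for quartic templates has order exactly $N^{-10/13}$.

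### 1.2 The Template Approximation Problem

Let $K=[-1,1]^n$, let $|\cdot|$ be the Euclidean norm, and let $\mathbb R_d[x]$ be the space of polynomials of total degree at most $d$.

Given a space $V$ of functions on $K$, define $N^\infty(f,V,\varepsilon)$ as the least number $N\geq1$ of functions $q_i\in V$ such that
$$q_1,\dots,q_N\le f\ \text{ on }K,\qquad \sup_K\big(f-\max_i q_i\big)\le\varepsilon .$$
Define $N^1(f,V,\varepsilon)$ in the same way, with the mean over $K$ in place of the supremum. Then $N^1\le N^\infty$. Neither number changes when $f$ and $\varepsilon$ are multiplied by the same positive constant.

For $s>0$, put $k=\lceil s\rceil-1$. Let $\|f\|_s$ be the largest of the uniform norms of the derivatives of order at most $k$ and the $(s-k)$-Hölder seminorms of the derivatives of order $k$. We write $\mathcal H^s$ for the unit ball of this norm. For $f\in\mathcal H^s$, the Taylor polynomial $T_a$ of degree $k$ at $a\in K$ satisfies
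$$|f(x)-T_a(x)|\le C|x-a|^s\qquad(x\in K).\tag{1.1}$$

Throughout, $d\ge2$, and $c,C$ denote positive constants that depend only on $n,d,s$ unless stated otherwise. With the convention $1/0=\infty$, we set
$$e=2\lfloor d/2\rfloor,\qquad m=2\lfloor d/4\rfloor,\qquad \lambda_n=\min\Big\{\frac ne,\frac1m\Big\},\qquad \theta=\frac{n+(s-e)_+\lambda_n}{s}.\tag{1.2}$$
Thus $e$ is the largest even integer not exceeding $d$, and $m$ is the largest even integer not exceeding $e/2$.

### 1.3 Template Approximation in the Literature

Maxplus bases originate with Fleming and McEneaney [2]. The closest earlier result is due to Gaubert, McEneaney and Qu [3] and is recalled in [1, Sect. 3.2]. Building on Gruber's estimates for polytopes [4], they show that $N$ quadratics with Hessian $-\gamma I$ approximate a $C^2$ function with best error asymptotic to a multiple of $N^{-2/n}$, provided $\gamma$ exceeds its semiconvexity constant. We know of no sharp rate for maxima of polynomials of higher degree.

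If each polynomial is used only on its own cell, the classical count is $\varepsilon^{-n/s}$ [5]. A template must remain valid far from the region where it is accurate. The usual remedy is to subtract an even power of the distance to a base point, as in [1, Sect. 4.2.1]. Similar penalties appear in the fixed-degree certificates of Ahmadi, Dash, Hua and Stellato [6]. Our question is how much this global validity must cost.

Two ideas used below have earlier sources. Bounding approximation errors by counting connected components goes back to Vitushkin and Warren; see [7]. The volume of a sublevel set can grow when a zero opens into a small closed surface. This is the mechanism of Varchenko's example in three variables [8], which contrasts with stability in two variables [9].

### 1.4 Contribution

We prove the following results.

- **The exact exponent.** For $0<s\le d+1$, the worst-case number of degree-$d$ templates on $\mathcal H^s$ has order $\varepsilon^{-\theta}$ (Theorem 1). The lower bound puts no restriction on the coefficients or on the way they are chosen.
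- **Spherical cuts.** When $e<s\le d+1$ and $nm>e$, templates attached to spheres attain this exponent. Templates that are each responsible for a convex cell cannot do so (Remark 1).
- **Fixed functions.** In the same range of $s$, one function in $\mathcal H^s$ needs $\varepsilon^{-\theta+o(1)}$ templates. When $nm\le e$, an explicit polynomial needs order $\varepsilon^{-n/e}$, so further smoothness does not help (Theorem 2).
- **The cost of removing lifting variables.** Suppose that the lifting variables ignore $\nu$ coordinates and have a strongly convex $C^2$ combination in the others. For $s\le d+1$, the exponent is then (1.2) with $\lambda_\nu$ in place of $\lambda_n$ (Theorem 3). For fixed $n,d$ and large integer $s$, reaching the count $\varepsilon^{-n/s}$ takes order $s^{n/d}$ fixed semialgebraic lifting variables (Theorem 4).

These results count templates. They do not estimate the gap of the resulting SOS relaxation.

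Sect. 2 lists the facts that we quote. Sect. 3 constructs the templates and Sect. 4 proves the lower bounds. Lifting variables are treated in Sect. 5. Two proofs are deferred to the appendix.

## 2 Semialgebraic Sets and Polynomial Inequalities

We use three standard facts. For the first two, see [10]; for the third, see [11].

**(F1)** The fibres of a semialgebraic set under a coordinate projection have a uniformly bounded number of connected components. In particular, let $V$ be a finite-dimensional space of semialgebraic functions on $K$, and let $F$ be a polynomial. Then the number of components of $\{x\in K:q(x)>F(x)\}$ is bounded independently of $q\in V$.

**(F2)** A semialgebraic map on $K$ is analytic on some open ball.

**(F3)** (Remez inequality.) Let $Q\subset\mathbb R^n$ be a cube and let $S\subset Q$ satisfy $\operatorname{vol}S\ge\gamma\operatorname{vol}Q$, with $\gamma>0$. Every polynomial $T$ of degree at most $k$ satisfies $\sup_Q|T|\le C(n,k,\gamma)\sup_S|T|$.

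## 3 Taylor Templates and Spherical Cuts

A Taylor polynomial has error $O(r^s)$ on a ball of radius $r$. To turn it into a template, we subtract a polynomial that dominates the remainder on all of $K$. When $s>e$, we use several such penalties, each small on a part of the ball.

**Lemma 1 (Penalties).** *For $0<r\le1$, there is a set $\mathcal P_r$ of at most $Cr^{-(s-e)_+\lambda_n}$ nonnegative polynomials of degree $e$ such that*

1. *$|u|^s\le C(r^s+P(u))$ for all $P\in\mathcal P_r$ and $u\in2K$;*
2. *every $u$ with $|u|\le r$ satisfies $P(u)\le r^s$ for some $P\in\mathcal P_r$.*

*Proof.* If $s\le e$, the single polynomial $r^{s-e}|u|^e$ has both properties.

Suppose that $s>e$. Then $|u|^s\le C|u|^e$ on $2K$. Property 1 therefore holds for any nonnegative $P$ such that
$$P(u)\ge c|u|^e\qquad\text{for }|u|\ge2r.\tag{3.1}$$
We give two families and keep the smaller one.

*Points.* Take $P_b(u)=|u-b|^e$, where $b$ runs over an $r^{s/e}$-net of the ball of radius $r$. Both (3.1) and property 2 hold. The net has $O(r^{-(s-e)n/e})$ points.

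*Spheres.* Assume that $m>0$, put $\delta=r^{(s-e)/m}$, and take
$$P_j(u)=\big(|u|^2-j\delta r^2\big)^m\,|u|^{e-2m},\qquad j=0,1,\dots,\lfloor1/\delta\rfloor .\tag{3.2}$$
Since $m$ is even and $e-2m\in\{0,2\}$, these are nonnegative polynomials of degree $e$. For $|u|\ge2r$ we have $P_j(u)\ge2^{-m}|u|^e$, which is (3.1). For $|u|\le r$, choose $j$ with $0\le|u|^2-j\delta r^2\le\delta r^2$. Then $P_j(u)\le\delta^mr^e=r^s$. This family has $O(r^{-(s-e)/m})$ members. ∎

**Proposition 1.** *If $0<s\le d+1$, $f\in\mathcal H^s$ and $0<\varepsilon\le1$, then $N^\infty(f,\mathbb R_d[x],\varepsilon)\le C\varepsilon^{-\theta}$.*

*Proof.* Cover $K$ by $O(r^{-n})$ balls of radius $r$ with centres $a\in K$. For each centre and each $P\in\mathcal P_r$, set
$$q_{a,P}(x)=T_a(x)-M\big(r^s+P(x-a)\big).$$
This polynomial has degree at most $d$. By (1.1) and property 1, it lies below $f$ on $K$ for a suitable constant $M$. By property 2, the maximum of these templates is within $Cr^s$ of $f$. Their number is $O(r^{-s\theta})$. Choose $r$ so that $Cr^s=\varepsilon$. ∎

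**Example 2.** For $d=4$ and $s=5$, the spherical cuts are
$$T_a(x)-Mr^5-M\big(|x-a|^2-jr^{5/2}\big)^2 .$$
About $r^{-1/2}$ of them suffice for each ball, whatever the dimension. The point penalties require about $r^{-n/4}$. For $n=6$, the total is $N\approx r^{-13/2}$ with error $O(r^5)$, as announced in Example 1.

## 4 Lower Bounds on the Number of Templates

Set $\Phi(x)=|x|^{e+2}$, and note that $e+2>d$. Let $B$ be the ball of radius $1/8$ about the origin.

### 4.1 The Region Where a Template Is Accurate

The next lemma shows that no penalty does better than points and spheres.

**Lemma 2 (Sublevel sets).** *Let $q\in\mathbb R_d[x]$, and suppose that $E=-\Phi-q$ is nonnegative on $K$. Let $\eta>0$, and let $S\subset B$ be a measurable set of diameter at most $\rho$ on which $E\le\eta$. Then*
$$\operatorname{vol}S\le\begin{cases}C\eta^{n/e}&\text{if }nm\le e,\\[2pt] C\big(\eta^{n/e}+\eta^{1/m}\rho^{\,n-e/m}\big)&\text{if }nm>e,\end{cases}$$
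*where $C$ depends only on $n$ and $d$.*

*Proof.* **Restriction to a line.** Fix $x\in B$ and a unit vector $\omega$. The polynomial $\zeta\mapsto E(x+\zeta\omega)$ has even degree $e+2$ and leading coefficient $-1$. It is nonnegative on $[-7/8,7/8]$, so it has real roots $\alpha\le-7/8$ and $\beta\ge7/8$. Let $\zeta_1,\dots,\zeta_e\in\mathbb C$ be its other roots, counted with multiplicity. Then
$$E(x+t\omega)\ge\frac12\prod_{i=1}^e|t-\zeta_i|\qquad(0\le t\le1/4).\tag{4.1}$$

**A parity argument.** Let $y=x+t\omega$ be another point of $B$, with $t>0$. Consider the disjoint complex discs
$$\{|\zeta|<t/2\}\qquad\text{and}\qquad\{|\zeta-t|<t/2\}.$$
They contain neither $\alpha$ nor $\beta$. Each contains an even number of roots, because nonreal roots come in conjugate pairs and real roots in $(-7/8,7/8)$ have even multiplicity. Together they contain at most $e$ roots. Hence one of them contains at most $m$.

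Call the ordered pair $(x,y)$ *light* if the second disc contains at most $m$ roots. This is a semialgebraic condition, and at least one of $(x,y)$ and $(y,x)$ is light. Put $L_x=\{y\in S:(x,y)\text{ is light}\}$. By symmetry,
$$(\operatorname{vol}S)^2\le2\int_S\operatorname{vol}L_x\,dx,\qquad\text{so}\qquad\operatorname{vol}S\le2\sup_{x\in S}\operatorname{vol}L_x.\tag{4.2}$$

**Light pairs.** Let $x\in S$ and $y=x+t\omega\in L_x$. Put $\delta=\min\{t/2,\ \min_i|t-\zeta_i|\}$. Every factor in (4.1) is at least $\delta$, and at most $m$ factors are smaller than $t/2$. Therefore
$$\delta^m(t/2)^{e-m}\le2\eta,$$
where the first factor is read as $1$ if $m=0$.

Set $t_0=2(2\eta)^{1/e}$. If $t>t_0$, this inequality forces $m>0$ and $\delta<t/2$. In that case $t$ belongs to one of the $e$ sets
$$I_i=\big\{t\in(t_0,\rho]:\ |t-\zeta_i|<t/2,\ \ |t-\zeta_i|\le\tau(t)\big\},\qquad \tau(t)=(2\eta)^{1/m}(t/2)^{1-e/m}.$$
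Since $I_i\subset(\tfrac23|\zeta_i|,2|\zeta_i|)$, any two of its elements differ by a factor of at most three. If $t_*\in I_i$, then $I_i$ lies in an interval of length $C\tau(t_*)$ about $\operatorname{Re}\zeta_i$. Consequently,
$$\int_{I_i}t^{n-1}\,dt\le C\eta^{1/m}t_*^{\,n-e/m}.$$
If $nm\le e$, the right side is at most $C\eta^{n/e}$ because $t_*>t_0$. If $nm>e$, it is at most $C\eta^{1/m}\rho^{n-e/m}$.

Now compute $\operatorname{vol}L_x$ in polar coordinates about $x$. The range $t\le t_0$ contributes at most $C\eta^{n/e}$, and the sets $I_i$ cover the rest. The result follows from (4.2). ∎

**Remark 1.** A monic polynomial of degree $e$ has supremum at least $cL^e$ in absolute value on any interval of length $L$. By (4.1), every segment in $B\cap\{E\le\varepsilon\}$ thus has length $O(\varepsilon^{1/e})$. If each template is required to be $\varepsilon$-accurate on a convex cell, and the cells cover $K$, then at least $c\,\varepsilon^{-n/e}$ cells are needed for $f=-\Phi$. Any better exponent must use nonconvex regions, such as the shells of (3.2).

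### 4.2 The Worst-Case Rate

Lemma 2 still allows a template to be accurate near a large sphere. We exclude this by adding small bumps to $-\Phi$, since a template can rise into only boundedly many of them.

**Proposition 2.** *Let $s>0$ and $0<r\le1$. Let $g\le2r^s$ be continuous on $K$, and suppose that $\{g>0\}$ lies in a union of pairwise disjoint open cubes of side $r$. If $q_1,\dots,q_N\in\mathbb R_d[x]$ lie below $f=g-\Phi$ on $K$, then*
$$\int_K\big(f-\max_iq_i\big)\ \ge\ \int_Bg_+\ -\ CNr^{s+s\theta}.$$

*Proof.* Put $U_i=\{x\in K:q_i(x)>-\Phi(x)\}$. Since $q_i\le f$, this set lies in $\{g>0\}$. Each of its connected components therefore lies in one cube. By (F1), $U_i$ meets at most $C$ cubes.

The polynomial $E=2r^s-\Phi-q_i$ is nonnegative on $K$ and smaller than $2r^s$ on $U_i$. For each cube $Q$, we claim that
$$\operatorname{vol}(U_i\cap Q\cap B)\le Cr^{\,n+(s-e)_+\lambda_n}=Cr^{s\theta}.\tag{4.3}$$
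For $s\le e$, this follows from $\operatorname{vol}Q=r^n$. For $s>e$, apply Lemma 2 with $\eta=2r^s$ and $\rho=\sqrt n\,r$. The two terms in that lemma become constant multiples of $r^{n+(s-e)n/e}$ and $r^{n+(s-e)/m}$, which gives (4.3).

Thus $B\cap\bigcup_iU_i$ has volume at most $CNr^{s\theta}$. On the rest of $B$ we have $f-\max_iq_i\ge g_+$. Since $g_+\le2r^s$, integration proves the claim. ∎

**Theorem 1 (Exact exponent).** *Let $n\ge1$, $d\ge2$ and $0<s\le d+1$. For all $0<\varepsilon\le1$,*
$$c\,\varepsilon^{-\theta}\ \le\ \sup_{f\in\mathcal H^s}N^1(f,\mathbb R_d[x],\varepsilon)\ \le\ \sup_{f\in\mathcal H^s}N^\infty(f,\mathbb R_d[x],\varepsilon)\ \le\ C\varepsilon^{-\theta}.$$

*Proof.* The upper bound is Proposition 1. For the lower bound, put $\psi(x)=\prod_{i=1}^n\sin^2(\pi x_i)$ and
$$f_r(x)=r^s\psi(x/r)-|x|^{e+2}.\tag{4.4}$$
We have $\|f_r\|_s\le C_0$ uniformly for $0<r\le1$. The first term vanishes on the hyperplanes of the grid of mesh $r$, so Proposition 2 applies.

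As $r\to0$, the integral $\int_B\psi(x/r)\,dx$ tends to $2^{-n}\operatorname{vol}B$. For small $r$, the mean error of any $N$ templates is therefore at least $r^s(2c_0-CNr^{s\theta})$, with $c_0>0$. Hence
$$N^1(f_r,\mathbb R_d[x],c_0r^s)\ge c\,r^{-s\theta}.$$
Divide $f_r$ by $C_0$ and choose $r$ with $c_0r^s=C_0\varepsilon$. This proves the bound for small $\varepsilon$. For the remaining values it follows from $N^1\ge1$. ∎

The functions (4.4) belong to the class treated in [1]. They share one syntax tree and differ only in their constants.

### 4.3 Fixed Functions

The hard instance need not depend on the accuracy.

**Theorem 2.**

*(a) Suppose that $nm\le e$. Equivalently, $d\le3$, or $n\le2$, or $n=3$ and $d\in\{6,7\}$. Then both $N^1(-\Phi,\mathbb R_d[x],\varepsilon)$ and $N^\infty(-\Phi,\mathbb R_d[x],\varepsilon)$ have order $\varepsilon^{-n/e}$ as $\varepsilon\to0$.*

*(b) For every $n\geq1$ and $0<s\le d+1$, there is $f\in\mathcal H^s$ such that, for all small $\varepsilon$,*
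$$N^1(f,\mathbb R_d[x],\varepsilon)\ge\varepsilon^{-\theta}\exp\big(-C\sqrt{\log(1/\varepsilon)}\big).$$

*Proof of (a).* The upper bound is Proposition 1 with $s=e$. Conversely, suppose that the mean error is at most $\varepsilon$. By Markov's inequality, the error is at most $C\varepsilon$ on half of $B$. By Lemma 2, each template is this accurate on a subset of $B$ of volume at most $C\varepsilon^{n/e}$. ∎

Part (b) is proved in Appendix A.1.

## 5 Templates with Lifting Variables

The reduction step of [1, Sect. 4.2] limits the number of lifting variables. To measure what this costs, fix a continuous semialgebraic map $\phi:K\to\mathbb R^p$, independent of $f$ and $\varepsilon$. We allow templates from
$$V_{d,\phi}=\{x\mapsto w(x,\phi(x)):\ w\in\mathbb R_d[x,z]\}.$$
In this section, constants may also depend on $\phi$.

**Theorem 3 (Partial liftings).** *Let $0<s\le d+1$ and $0\le\nu<n$. Write $x=(x',x'')\in\mathbb R^\nu\times\mathbb R^{n-\nu}$, suppose that $\phi$ depends only on $x''$, and put*
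$$\theta_\nu=\frac{n+(s-e)_+\min\{\nu/e,\,1/m\}}{s}.$$
*Then $\sup_{f\in\mathcal H^s}N^1(f,V_{d,\phi},\varepsilon)\ge c\,\varepsilon^{-\theta_\nu}$ for $0<\varepsilon\le1$.*

*If some linear combination of the components of $\phi$ is $C^2$ with positive definite Hessian on $[-1,1]^{n-\nu}$, then also $\sup_{f\in\mathcal H^s}N^\infty(f,V_{d,\phi},\varepsilon)\le C\varepsilon^{-\theta_\nu}$.*

*Proof.* When $\nu=0$, omit all terms in $x'$ below.

For the lower bound, take $f_r=r^s\psi(x/r)-|x'|^{e+2}$. If $q\in V_{d,\phi}$ lies below $f_r$, then $U=\{q>-|x'|^{e+2}\}$ meets at most $C$ grid cubes, by (F1). For fixed $x''$, the function $q$ is a polynomial of degree at most $d$ in $x'$. Apply (4.3) in dimension $\nu$ to each section, and integrate over $x''$ within each cube. This gives
$$\operatorname{vol}(U\cap B)\le Cr^{\,n-\nu}\,r^{\,\nu+(s-e)_+\lambda_\nu}=Cr^{s\theta_\nu}.$$
The remaining steps in the proofs of Proposition 2 and Theorem 1 apply with $\theta_\nu$ in place of $\theta$.

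For the upper bound, let $h$ be the given linear combination, and set
$$D_a=h(x'')-h(a'')-\nabla h(a'')\cdot(x''-a'').$$
This function is affine in $(x,\phi(x))$ and comparable to $|x''-a''|^2$. Since $s\le2d$,
$$|x''-a''|^s\le C\big(r^s+r^{s-2d}D_a^d\big).$$
Take $\mathcal P_r$ from Lemma 1 in dimension $\nu$. For a suitable constant $M$, the functions
$$T_a(x)-M\big(r^s+r^{s-2d}D_a^d+P(x'-a')\big),\qquad P\in\mathcal P_r,$$
belong to $V_{d,\phi}$ and lie below $f$. Their maximum is within $Cr^s$ of $f$ on the ball of radius $r$ about $a$. Using $O(r^{-n})$ centres gives $O(r^{-s\theta_\nu})$ templates. ∎

**Example 3.** Keep the single lifting variable $z=|x|^2$, so that $\nu=0$. On $\mathcal H^3$, quadratic templates in $(x,z)$ have worst-case error of order $N^{-3/n}$. Without $z$, the order is $N^{-2/n}$.

Table 1 lists the exponents in six variables. The Taylor column is $n/e$, and the last two columns are optimal by Theorems 1 and 3.

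**Table 1.** Exponent of $1/\varepsilon$ in the number of templates, for $n=6$ and $s=d+1$.

| $d$ | Taylor templates | Best without lifting | Best with $z=\lvert x\rvert^2$ |
|---|---|---|---|
| 2 | 3 | 3 | 2 |
| 3 | 3 | 3 | 3/2 |
| 4 | 3/2 | 13/10 | 6/5 |
| 5 | 3/2 | 7/6 | 1 |
| 6 | 1 | 13/14 | 6/7 |
| 7 | 1 | 7/8 | 3/4 |
| 8 | 3/4 | 25/36 | 2/3 |

More lifting variables make it possible to exploit smoothness beyond $d+1$.

**Theorem 4.** *For an integer $s\ge1$, let $p(s)$ be the least $p$ such that some $\phi$ as above satisfies $\sup_{f\in\mathcal H^s}N^\infty(f,V_{d,\phi},\varepsilon)=O(\varepsilon^{-n/s})$. Then*
$$\binom{n+p(s)+d}{d}\ge\binom{n+s-1}{n}\qquad\text{and}\qquad p(s)\le2d\,(2s+4)^{n/d}.$$
*In particular, for fixed $n$ and $d$, $p(s)$ has order $s^{n/d}$ as $s\to\infty$.*

The proof is given in Appendix A.2.

## 6 Conclusion

On the Hölder ball $\mathcal H^s$ with $s\le d+1$, the number of degree-$d$ templates is now known up to a constant factor. Global validity does not change the exponent when $s\le e$. For larger $s$, it multiplies the count by $\varepsilon^{-(s-e)\lambda_n/s}$. The dependence on $d$ modulo four comes from the parity of root clusters on a line. One strongly convex lifting variable removes this loss.

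One case remains open. If $nm>e$, we do not know whether smoothness beyond $d+1$ lowers the exponent for templates without lifting variables. In particular, we do not know whether a fixed analytic function attains the exponent of $\mathcal H^{d+1}$ in that range.

## A Appendix: Proofs

### A.1 Proof of Theorem 2(b)

Call the *core* of a cube the concentric cube of half its side. Choose an open cube of side $r_0$ in $B$ and give it level $0$. Put $r_j=2^{-j^2}r_0$. The cubes of level $j+1$ are the open cubes of side $r_{j+1}$ obtained by partitioning the cores of level $j$. The cores of level $j$ have total volume $2^{-n(j+1)}r_0^n$.

Fix a smooth function $\chi$ with values in $[0,1]$, compactly supported in $(0,1)^n$ and equal to $1$ on its core. Let $g_j$ be the sum of the rescaled copies of $\chi$ on the cubes of level $j$, multiplied by $a_j=2^{-j}r_j^s$. Its derivatives of order $i$ are $O(2^{-j}r_j^{s-i})$, so $\|g_j\|_s\le C2^{-j}$. Hence
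$$f=-\Phi+\sum_{j\ge0}g_j$$
has finite norm $\|f\|_s$.

Fix $j$, and put $g=\sum_{i\ge0}g_i-\sum_{i<j}a_i$. Then
$$g\le\sum_{i\ge j}g_i\le2r_j^s,$$
and $g$ is positive only in cubes of level $j$. On their cores, $g\ge a_j$. Since $f$ and $g-\Phi$ differ by a constant, Proposition 2 bounds the mean error of $N$ templates from below by
$$r_j^s\big(2c_1\,2^{-(n+1)j}-CNr_j^{s\theta}\big),$$
with $c_1>0$. For $\varepsilon_j=c_12^{-(n+1)j}r_j^s$, it follows that
$$N^1(f,\mathbb R_d[x],\varepsilon_j)\ge c\,2^{-(n+1)j}r_j^{-s\theta}.$$
If $\varepsilon_{j+1}<\varepsilon\le\varepsilon_j$, then $\log_2(1/\varepsilon)=sj^2+O(j)$, and the same lower bound holds at accuracy $\varepsilon$. It is at least $\varepsilon^{-\theta}2^{-O(j)}$. Dividing $f$ by its norm completes the proof. ∎

### A.2 Proof of Theorem 4

**Upper bound.** Put $b=\lceil\log_2(s+2)\rceil$. The exponent vector of a monomial of degree at most $s+1$ is described by $nb$ binary digits. Split the digit positions into $d$ groups of size at most $\lceil nb/d\rceil$. Take as lifting variables all monomials whose nonzero digits lie in a single group. There are at most $2d(2s+4)^{n/d}$ of them.

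Every monomial of degree at most $s+1$ is a product of $d$ of these. Thus $V_{d,\phi}\supset\mathbb R_{s+1}[x]$, and Proposition 1 in degree $s+1$ gives $O(\varepsilon^{-n/s})$ templates.

**Lower bound.** Suppose that $V=V_{d,\phi}$ achieves this count. Since $\dim V\le\binom{n+p+d}{d}$, it suffices to rule out $\dim V<\binom{n+s-1}{n}$. Assume this inequality. Below, constants may depend on all fixed choices, but not on $r$.

Write $J_a^kh$ for the vector of derivatives of $h$ of order at most $k$ at $a$. By (F2), $\phi$ is analytic on an open ball $\Omega$. Choose $a_0\in\Omega$ at which the rank of $J_a^{s-1}$ on $V$ is maximal. Near $a_0$, the image $J_a^{s-1}V$ is a proper subspace that depends continuously on $a$. Hence there are a polynomial $F$ and $\kappa>0$ such that
$$|J_a^{s-1}(q-F)|\ge\kappa\qquad(q\in V,\ a\text{ near }a_0).\tag{A.1}$$

Let $W$ be the restriction of $V+\mathbb RF$ to $\Omega$. It is a finite-dimensional space of analytic functions, so $J_{a_0}^k$ is injective on $W$ for some $k\ge s-1$. On a small closed ball $B_0$ about $a_0$, we then have (A.1) and
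$$\|h\|_{C^{k+1}(B_0)}\le C|J_a^kh|\qquad(h\in W,\ a\in B_0).\tag{A.2}$$

Approximate $f=F+r^s\psi(x/r)$ within $2^{-n-1}r^s$. By assumption, $O(r^{-n})$ templates $q_i$ suffice. On the cores of the grid cubes we have $\psi(x/r)\ge2^{-n}$, so the sets $U_i=\{q_i>F\}$ cover these cores. By (F1), each $U_i$ meets at most $C$ cubes.

For small $r$, the cores of the cubes inside $B_0$ have total volume bounded below. Therefore some cube $Q\subset B_0$ and some $i$ satisfy $\operatorname{vol}(U_i\cap Q)\ge\gamma r^n$, with $\gamma>0$ independent of $r$. On this set, $h=q_i-F$ satisfies $0<h\le r^s$.

Let $a$ be the centre of $Q$, let $T$ be the Taylor polynomial of $h$ of degree $k$ at $a$, and put
$$\Lambda=\max_{|\alpha|\le k}r^{|\alpha|}\,|\partial^\alpha h(a)|.$$
By (A.2), $|h-T|\le Cr\Lambda$ on $Q$. Equivalence of norms on polynomials of degree $k$ and (F3) give
$$\Lambda\le C\sup_Q|T|\le C(r^s+r\Lambda).$$
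For small $r$, this yields $\Lambda\le Cr^s$ and hence $|J_a^{s-1}h|\le Cr$. This contradicts (A.1). ∎
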